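\documentclass[journal, a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of the Lifting Theorem for Demand-Private Multi-Access Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with $N$ files, $K$ caches and $K$ users, each reading $L$ cyclically consecutive caches, is considered. The lifting theorem of Namboodiri and Rajan turns a non-private scheme of memory $M$ into a demand-private scheme of the same rate and memory $M+t(1-LM/N)$, where $t$ is the size of a private set. The placement must be uncoded and file symmetric, with no bit repeated among the caches of a user. If $N<K$, the delivery is also assumed to treat the requests as separate files, as it is in the original proof. A short proof of this theorem is given, with the same construction and no entropy calculation. Its one observation is that a change of demand is cancelled by flipping two random bits behind a cache that the observer cannot read. The smallest private set is also shown to have size exactly $\lceil (K-1)/(K-L)\rceil$.
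\end{abstract}

\begin{IEEEkeywords}
Coded caching, demand privacy, multi-access network, private set.
\end{IEEEkeywords}

\section{Introduction}
Caches filled while a network is idle can relieve it when it is busy. Maddah-Ali and Niesen \cite{MaN} showed that the relief is much larger when the server sends coded messages that help several users at once. In the multi-access model of \cite{HKD}, the caches are shared, and each user reads $L$ consecutive caches on a cycle. Schemes for this model appear in \cite{HKD,ReK,CLWZC}, among other works.

A user who decodes a coded message usually learns what the others requested. For dedicated caches, the problem of preventing this was formulated in \cite{WaC}. Yan and Tuninetti \cite{YaT} gave a solution in which each user stores a random linear combination of the files as a key. A key in a shared cache is not secret, so Liang \emph{et al.} \cite{LWCC} split it between two caches. Namboodiri and Rajan \cite{NaR} observed that these two caches do not suffice when $L>\lceil K/2\rceil$, and proved a lifting theorem for all $L<K$ by spreading the key over a \emph{private set}. A revised version of \cite{LWCC} covers large $L$ through Shamir's secret sharing. More recently, Fang \emph{et al.} \cite{FLLK} gave a lifting that protects file contents when the demands are public.

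Most of the work in the two demand-private liftings goes into verifying privacy. The proof in \cite{NaR} is a twelve-step chain of information measures, which ends by evaluating the conditional entropies of two random matrices. The proof in \cite{LWCC} uses a second layer of keys, three auxiliary independence identities and an eight-step chain. This paper makes the following contributions.
\begin{itemize}
\item The lifting theorem is proved under the conditions that the proof in \cite{NaR} uses (C1 and C2 below). Decodability and privacy are both read from one linear equation. Privacy follows from a flip of two bits, and no entropy or distribution is computed (Section \ref{main}, Theorem \ref{lifting}).
\item Private sets are identified with coverings by intervals. This replaces the algorithm of \cite{NaR} and shows that its upper bound on their minimum size is exact (Section \ref{main}, Lemma \ref{size}).
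\end{itemize}

The scheme is that of \cite{NaR}, built on the keys of \cite{YaT}, and what is simplified here is its proof. The flip is a form of the one-time pad argument behind the XOR-based private information retrieval scheme of Chor \emph{et al.} \cite{CGKS}. The connection between such retrieval schemes and private caching is developed in \cite{GWSJC}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. Users and caches are numbered $0,\dots,K-1$, with arithmetic modulo $K$. Binary vectors are added over $\mathbb{F}_2$, and $\mathbf{e}_n$ is the $n$-th unit vector of $\mathbb{F}_2^N$. The restriction of a string $V$ to a set $A$ of positions is $V|_A$. For files $W_1,\dots,W_N$ and $\mathbf{a}\in\mathbb{F}_2^N$, we put $W(\mathbf{a})=\sum_n a_nW_n$. This is linear in $\mathbf{a}$, and $W(\mathbf{e}_n)=W_n$.

\section{System Model}
A server holds a library $\mathbf{W}=(W_1,\dots,W_N)$ of independent files, uniform on $\mathbb{F}_2^F$. There are $K$ caches of $MF$ bits each. User $k$ reads the caches in $\mathcal{L}_k=\{k,\dots,k+L-1\}$, where $1\le L<K$, and we denote their contents by $Z_{\mathcal{L}_k}$.

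In the \emph{placement phase}, the server fills the caches, possibly using private randomness. In the \emph{delivery phase}, each user $k$ tells the server its demand $D_k$, and the server broadcasts a message $X$. The demands are uniform on $[N]$ and independent of one another, of the library and of the server's randomness.

\begin{defn}
A pair $(M,R)$ is \emph{achievable} if, for all demands, $X$ has at most $RF$ bits and every user $k$ recovers $W_{D_k}$ without error from $(Z_{\mathcal{L}_k},D_k,X)$. It is \emph{achievable with demand privacy} if, in addition, for every user $u$,
\begin{equation}\label{privacy}
I\big((D_k)_{k\ne u};\,Z_{\mathcal{L}_u},D_u,X\,\big|\,\mathbf{W}\big)=0 .
\end{equation}
\end{defn}

As in \cite{NaR,YaT,LWCC}, a header whose length does not depend on $F$ is not counted in the rate, since $F$ can be made arbitrarily large by repeating a scheme on successive blocks.

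Call $(Z_{\mathcal{L}_u},X)$ the \emph{view} of user $u$. The demands are independent of one another and of $\mathbf{W}$. Hence \eqref{privacy} holds if, for each fixed library and each fixed $D_u$, the view has the same distribution for all values of the other demands.

As in \cite{NaR}, the non-private scheme to be lifted has an uncoded, file-symmetric placement: each cache stores the same bit positions of every file. Let $A_k\subseteq[F]$ be the set of positions that user $k$ reads, and let $B_k=[F]\setminus A_k$. Two conditions are used.
\begin{itemize}
\item C1: The caches of a user hold disjoint sets of $MF/N$ positions. Thus $|B_k|=(1-LM/N)F$.
\item C2: The delivery treats the requests as separate files. That is, any $V_0,\dots,V_{K-1}\in\mathbb{F}_2^F$ can be encoded into a message $E(V_0,\dots,V_{K-1})$ of at most $RF$ bits which, for every $k$, determines $V_k$ when $V_0|_{A_k},\dots,V_{K-1}|_{A_k}$ are known.
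\end{itemize}
Condition C2 is automatic when $N\ge K$. Fix any randomness of the scheme, and run it on the library $(V_0,\dots,V_{K-1},0,\dots,0)$ with user $k$ requesting $V_k$. Decoding succeeds because every library has positive probability. For $N<K$, C2 is stated as Requirement 3 in \cite{LWCC} and is used without being stated in \cite{NaR} (see Remark \ref{scope}). As noted in \cite{LWCC}, the schemes of \cite{HKD,ReK,CLWZC} satisfy both conditions.

\section{Main Results}\label{main}
We first record an endpoint of the baseline scheme in \cite{NaR}. It is needed only for Corollary \ref{few}.

\begin{prop}\label{base}
The pair $(N/L,0)$ is achievable with demand privacy.
\end{prop}
\begin{IEEEproof}
Cut the library into $L$ equal parts, encode them with a $[K,L]$ Reed--Solomon code, and put one coded part in each cache. Every user recovers the whole library, and nothing is broadcast.
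\end{IEEEproof}

Before the general proof, we show the flip on the network of \cite[Example 1]{NaR}.

\begin{exmp}
Let $K=3$ and $L=2$, and denote the thirds of a string $V$ by $V^0,V^1,V^2$. Cache $j$ stores $W_n^j$ for all $n$, so user $k$ lacks the third numbered $k+2$. For $j\in\{k,k+1\}$, cache $j$ also stores $W(\mathbf{p}_{k,j})^{k+2}$, where the six vectors $\mathbf{p}_{k,j}$ are independent and uniform on $\mathbb{F}_2^N$. Given demands $d_0,d_1,d_2$, the server sends the vectors $\mathbf{q}_k=\mathbf{e}_{d_k}+\mathbf{p}_{k,k}+\mathbf{p}_{k,k+1}$ and the sum
\[
W(\mathbf{q}_0)^2+W(\mathbf{q}_1)^0+W(\mathbf{q}_2)^1 .
\]
User $0$ cancels the last two terms, adds its two keys, and obtains $W_{d_0}^2$. The other users decode in the same way.

Now change $d_0$ from $1$ to $2$, and flip the first two bits of $\mathbf{p}_{0,0}$. The broadcast stays the same, and so do caches $1$ and $2$. These are all that user $1$ sees. The two values of $\mathbf{p}_{0,0}$ are equally likely, so user $1$ cannot tell the two demands apart.
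\end{exmp}

\subsection{Proof of the lifting theorem}
\begin{defn}[Private set \cite{NaR}]
A set $\mathcal{P}\subseteq\mathcal{L}_0$ is \emph{private} if $\mathcal{P}\nsubseteq\mathcal{L}_u$ for every $u\neq0$. We write $\mathcal{P}_k=k+\mathcal{P}$. By rotation, user $k$ reads all of $\mathcal{P}_k$, and no other user does.
\end{defn}

\begin{thm}[Lifting theorem {\cite[Theorem 2]{NaR}}]\label{lifting}
Let $\mathcal{P}$ be a private set of size $t$. Suppose that $(M,R)$ is achieved with an uncoded, file-symmetric placement by a scheme that satisfies C1 and, if $N<K$, also C2. Then
\[
\Big(M+t\big(1-\tfrac{LM}{N}\big),\,R\Big)
\]
is achievable with demand privacy.
\end{thm}
\begin{IEEEproof}
\emph{Placement Phase:} Keep the given placement. For every user $k$ and every $j\in\mathcal{P}_k$, draw $\mathbf{p}_{k,j}\in\mathbb{F}_2^N$ uniformly and independently, and add the key $W(\mathbf{p}_{k,j})|_{B_k}$ to cache $j$. Each cache lies in $t$ of the sets $\mathcal{P}_k$, so by C1 its size grows by $t(1-LM/N)F$ bits.

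\emph{Delivery Phase:} Given demands $d_0,\dots,d_{K-1}$, define $\mathbf{q}_k$ by
\begin{equation}\label{key}
\mathbf{e}_{d_k}=\mathbf{q}_k+\sum_{j\in\mathcal{P}_k}\mathbf{p}_{k,j}.
\end{equation}
Broadcast the $KN$-bit header $(\mathbf{q}_0,\dots,\mathbf{q}_{K-1})$ and the message $E\big(W(\mathbf{q}_0),\dots,W(\mathbf{q}_{K-1})\big)$. The rate is $R$.

\emph{Decodability:} User $k$ knows all files on $A_k$. From the header it computes every $W(\mathbf{q}_i)|_{A_k}$, and so by C2 it recovers $W(\mathbf{q}_k)$. By \eqref{key}, adding its $t$ keys to $W(\mathbf{q}_k)|_{B_k}$ gives the missing part $W_{d_k}|_{B_k}$.

\emph{Privacy:} Fix the library, the demands and a user $u$. Let a user $k\ne u$ change its demand from $a$ to $b\neq a$. Choose a cache $j\in\mathcal{P}_k\setminus\mathcal{L}_u$, and flip bits $a$ and $b$ of $\mathbf{p}_{k,j}$. This adds $\mathbf{e}_a+\mathbf{e}_b$ to both sides of \eqref{key}, so the header is unchanged, and with it the whole broadcast. No cache other than $j$ is altered, so the view of $u$ is unchanged. The flip permutes the equally likely outcomes of the server's draw. Hence the view has the same distribution under the old demands and the new. Changing the other users' demands one at a time gives \eqref{privacy}.
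\end{IEEEproof}

\begin{rem}
The privacy argument needs only one cache of $\mathcal{P}_k$ that the observer does not read. It uses neither the cyclic structure nor the distribution of the files. It therefore applies to coalitions as well: the distribution of their pooled view does not depend on the demand of any user $k$ for whom they jointly miss a cache of $\mathcal{P}_k$.
\end{rem}

The extra memory is least when $\mathcal{P}$ is smallest. The upper bound in the next lemma is \cite[Lemma 1]{NaR}.

\begin{lem}\label{size}
The smallest private set has size $\big\lceil\frac{K-1}{K-L}\big\rceil$.
\end{lem}
\begin{IEEEproof}
The users who do not read cache $j\in\{0,\dots,L-1\}$ form the interval $\{j+1,\dots,j+K-L\}$. As $j$ varies, these are all the intervals of $K-L$ integers in $[K-1]$. A set is private exactly when its intervals cover $[K-1]$. By counting, a cover needs at least $\lceil (K-1)/(K-L)\rceil$ intervals. That many suffice: lay them end to end from $1$, and move the last one back so that it ends at $K-1$.
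\end{IEEEproof}

\begin{exmp}
For $K=9$ and $L=6$, caches $0$, $3$ and $5$ are missed by the users $\{1,2,3\}$, $\{4,5,6\}$ and $\{6,7,8\}$ respectively. So $\{0,3,5\}$ is private. Two caches can exclude at most six of the eight other users.
\end{exmp}

Theorem \ref{lifting} and Lemma \ref{size} recover \cite[Corollary 1]{NaR}.

\begin{corollary}
Under the hypotheses of Theorem \ref{lifting}, the pair $\big(M+\big\lceil\frac{K-1}{K-L}\big\rceil(1-\frac{LM}{N}),R\big)$ is achievable with demand privacy.
\end{corollary}

Lemma \ref{size} concerns private sets only. We do not claim that this amount of extra memory is optimal among all private schemes.

\begin{corollary}\label{few}
Condition C2 can be omitted from Theorem \ref{lifting} if $N\le Lt$. In particular, if $L\ge K/2$, it can be omitted for every $N$.
\end{corollary}
\begin{IEEEproof}
By C1, $LM\le N$. If $t\ge N/L$, then $M+t(1-LM/N)\ge N/L$, and Proposition \ref{base} applies. If $L\ge K/2$, then Lemma \ref{size} gives $Lt\ge(K-L)t\ge K-1$, so every $N<K$ satisfies $N\le Lt$.
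\end{IEEEproof}

\begin{rem}\label{scope}
The statement in \cite{NaR} does not list C2, but its proof runs the non-private delivery on the $K$ strings $W(\mathbf{q}_k)$ as new files. These strings can take more than $N$ distinct values when $N<K$, so that step is a use of C2. Theorem \ref{lifting} thus covers every case that the original proof covers. The statement without C2 is proved here when $N\ge K$ or $N\le Lt$. For $Lt<N<K$ and a scheme whose rate relies on repeated requests, it is proved neither here nor in \cite{NaR}.
\end{rem}

\section{Conclusion}
The lifting theorem of \cite{NaR} follows from equation \eqref{key}. Applying $W(\cdot)$ to it gives decodability, and flipping two bits in an unseen term gives privacy. The minimum size of a private set follows from a covering by intervals. It would be interesting to know whether C2 can be removed in the remaining range $Lt<N<K$.

\end{document}
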